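\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{example}{Example}

\newcommand{\ra}{\rightarrow}
\newcommand{\lra}{\longrightarrow}
\newcommand{\El}{\mathit{El}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\refl}{\mathsf{refl}}
\newcommand{\mk}{\mathsf{mk}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\SN}{\mathrm{SN}}
\newcommand{\unk}{\mathord{?}}
\newcommand{\irule}[3]{\dfrac{#1}{#2}\;\mbox{\small(#3)}}

\title{Type Theory with Circular Contexts and Circular Records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a predicative Martin-L\"of type theory, with universes, large
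elimination and untyped conversion without $\eta$, where the variables of a
context may occur in each other's types and in their own. Such a context can be
turned into a record type that lives in the same universe as the types of its
fields. When record types are not recursive and their parameters are ordered, we
prove strong normalization, canonicity and consistency. We can also decide
whether a circular context is correct and, if it is, infer types in it. The
theory becomes inconsistent if an abstraction may take its domain from the
expected type of a field.
\end{abstract}

\section{Introduction}

Let $U_0$ be a universe and consider the declarations
$$\El:(\El~u) \ra U_0, \qquad u:(\El~u)$$
They describe a family of types indexed by codes, with a code $u$ for the type
of all codes. If we believe both declarations, then $(\El~u)$ is a type and both
are meaningful. Yet neither can be made first. Similarly, given $A:U_0$ and
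$B:A \ra U_0$, the declaration
$$p:(n:N) \ra \mbox{if $n = 0$ then $A$ else $(B~(p~0))$}$$
describes a sequence whose first element determines the type of the others. To
check its type, we need the declaration itself. Such types are called \emph{very
dependent}.

\subsection{Circular Contexts}

Dowek \cite{Dowek} has shown that the contexts of a functional Pure type system
need not be ordered. His rule for variables derives $\Gamma \vdash x:A$ when
$x:A$ belongs to $\Gamma$ and $A$ has a sort in the whole of $\Gamma$. As
derivations are finite, the declarations that are used cannot form a cycle. They
can be sorted into a well-formed context, and safety is inherited from the usual
system.

The contexts above cannot be sorted. To accept them, we let a variable have its
declared type unconditionally, and we call a context \emph{coherent} when each
of its types has a sort in the whole context. Safety is then no longer
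inherited. It is not clear that well-typed terms normalize, as we cannot
interpret the types of a context one after another. Nor is it clear that
coherence is decidable, as checking a type requires computing with types that
have not been checked yet.

\subsection{Circular Records}

To use a circular context as a specification, we must also be able to quantify
over its instances. So we turn a context $x_1:A_1, \ldots, x_n:A_n$ into a
record type $R$, whose elements are built from terms $u_1, \ldots, u_n$ such
that each $u_k$ has the type $(\vec u/\vec x)A_k$. As for ordinary records, we
put $R$ in the universe $U_i$ when the $A_k$ are in $U_i$ or below.

This rule looks impredicative. In set theory, the class
$\{v \mid v \in A(v)\}$ need not be small when every $A(v)$ is small: take
$A(v) = \{v\}$. The same obstacle appears in a reducibility proof, where the
types of $U_i$ are interpreted by stages. To interpret $R$, we need to know for
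which $\vec u$ the types $(\vec u/\vec x)A_k$ will \emph{ever} be interpreted,
possibly after $R$ itself.

We overcome it by giving finite typing derivations a second role. At each stage,
we \emph{assume} that $\vec u$ is an instance, and we draw the consequences of
this assumption by applications and projections. If one of them contradicts the
types interpreted so far, then $\vec u$ is refuted for good. We interpret $R$
once every $\vec u$ is either verified or refuted. The derivations that give a
sort to the $A_k$ show that this happens within $U_i$.

\subsection{Previous Work}

Besides Dowek, Sacerdoti Coen \cite{Sacerdoti} and Geuvers, Krebbers, McKinna
and Wiedijk \cite{GKMW} have studied environments that are unordered but
acyclic. Very dependent function types are due to Hickey \cite{Hickey}, who
requires a well-founded order along which the dependencies decrease. Norell
\cite{Norell} has written an experimental checker for ``insanely dependent''
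products, where all the variables of a telescope are in scope in all its types.
Our rule for building a record follows his idea. We know of no normalization or
consistency theorem for such products. Fu and Stump \cite{FuStump} prove strong
normalization for self types by erasing the dependency of types on terms, which
is not possible with large elimination. Altenkirch, Kaposi, \v{S}inkarovs and
V\'egh \cite{Munchhausen} justify a series of very dependent types by replacing
cycles with equations, and Bauer, Haselwarter and Lumsdaine \cite{BHL} study
cyclic rules and their well-founded replacement. Our two opening examples are
adapted from \cite{Hickey,Munchhausen,BHL}.

Our model uses Tait's method \cite{Tait} and the construction of universes by
stages of Aczel \cite{Aczel}, Allen \cite{Allen} and Harper \cite{Harper}.
Waiting until no extension can change a value is reminiscent of Kripke's
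supervaluations \cite{Kripke}. Our decision procedure uses an unknown type, as
gradual typing does \cite{SiekTaha}.

We work in a predicative theory with products, natural numbers with large
elimination, identity types, universes and untyped conversion without $\eta$.
The dependencies between the fields of a record are unrestricted. But record
types are declared by name, each may only mention the earlier ones, and their
parameters form an ordinary well-formed context. For this theory, we prove the
following.
\begin{itemize}
\item A term that is well-typed in any context, coherent or not, strongly
  normalizes. Closed natural numbers reduce to numerals, and the theory is
  consistent (Theorem \ref{main}).
\item The correctness of record declarations, the coherence of contexts, and
  typability in a coherent context are decidable (Theorem \ref{decidable}).
\item Non-recursive definitions may be checked modulo all their computation
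  rules, whatever their types mention, if the defined symbols are always fully
  applied. This preserves weak normalization, canonicity and consistency
  (Theorem \ref{definitions}).
\item Consistency is lost if defined symbols may occur unapplied. It is also
  lost if an abstraction may take its domain from the expected type of a field
  (Theorem \ref{paradox}).
\end{itemize}
To our knowledge, these are the first normalization and decidability theorems
for very dependent types with no order, in the presence of universes and large
elimination. The last two results bear on Dowek's motivation, which is to
declare constants before the computation rules on which their types rely. We do
not treat impredicative sorts, nor anonymous circular types nested in one
another.

\section{The Type System}

The terms are
$$\begin{array}{rcl}
t &=& x \mid U_i \mid (x:A) \ra B \mid \lambda x:A~t \mid t~u\\
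  &\mid& N \mid 0 \mid S(t) \mid \rec(x.C,z,xy.s,t)\\
  &\mid& \Id(A,a,b) \mid \refl(A,a) \mid J(A,a,b,xy.C,d,e)\\
  &\mid& R[\vec a] \mid \mk_R[\vec a;\vec u] \mid \pi^R_k(t)
\end{array}$$
modulo $\alpha$-equivalence. The terms $U_0, U_1, \ldots$ are the \emph{sorts}.
A \emph{context} is any finite set of declarations $x:A$ of distinct variables.
The notation $\Gamma, x:A$ presupposes that $x$ occurs neither in $\Gamma$ nor
in $A$.

A \emph{signature} is a finite sequence of declarations
$R[\Delta]:U_i := \Xi$ of distinct record symbols. Here $i$ is the \emph{level}
of $R$, the context $\Delta = y_1:B_1, \ldots, y_m:B_m$ lists its
\emph{parameters}, and $\Xi = x_1:A_1, \ldots, x_n:A_n$, with $n \geq 1$, lists
its \emph{fields}. All these variables are distinct. We keep this notation
whenever a record $R$ is under discussion. We write $B_k[\vec a]$ for
$(\vec a/\vec y)B_k$, $A_k[\vec a;\vec u]$ for
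$(\vec a/\vec y,\vec u/\vec x)A_k$, and $\vec\pi(t)$ for
$\pi^R_1(t), \ldots, \pi^R_n(t)$.

The following reduction rules apply anywhere in a term.
$$\begin{array}{rcl}
(\lambda x:A~t)~u &\lra& (u/x)t\\
\rec(x.C,z,xy.s,0) &\lra& z\\
\rec(x.C,z,xy.s,S(t)) &\lra& (t/x,\rec(x.C,z,xy.s,t)/y)s\\
J(A,a,b,xy.C,d,\refl(A',c)) &\lra& d\\
\pi^R_k(\mk_R[\vec a;\vec u]) &\lra& u_k
\end{array}$$
They form an orthogonal combinatory reduction system, and such systems are
confluent \cite{CRS}. So, for the generated equivalence $\equiv$, the sorts,
products, $N$, identity types and record types are injective and pairwise
distinct.

\begin{figure}[t]
\small
\begin{gather*}
\irule{x:A \in \Gamma}{\Gamma \vdash x:A}{var} \qquad
\irule{}{\Gamma \vdash U_i:U_{i+1}}{sort} \qquad
\irule{\Gamma \vdash t:A \quad A \equiv B}{\Gamma \vdash t:B}{conv}\\[1.5ex]
\irule{\Gamma \vdash A:U_i \quad \Gamma,x:A \vdash B:U_j}
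      {\Gamma \vdash (x:A) \ra B:U_{\max(i,j)}}{prod} \qquad
\irule{\Gamma \vdash A:U_i \quad \Gamma,x:A \vdash t:B}
      {\Gamma \vdash \lambda x:A~t:(x:A) \ra B}{abs}\\[1.5ex]
\irule{\Gamma \vdash t:(x:A) \ra B \quad \Gamma \vdash u:A}
      {\Gamma \vdash t~u:(u/x)B}{app}\\[1.5ex]
\irule{}{\Gamma \vdash N:U_0}{nat} \qquad
\irule{}{\Gamma \vdash 0:N}{zero} \qquad
\irule{\Gamma \vdash t:N}{\Gamma \vdash S(t):N}{succ}\\[1.5ex]
\irule{\Gamma,x:N \vdash C:U_i \quad \Gamma \vdash z:(0/x)C \quad
       \Gamma,x:N,y:C \vdash s:(S(x)/x)C \quad \Gamma \vdash t:N}
      {\Gamma \vdash \rec(x.C,z,xy.s,t):(t/x)C}{rec}\\[1.5ex]
\irule{\Gamma \vdash A:U_i \quad \Gamma \vdash a:A \quad \Gamma \vdash b:A}
      {\Gamma \vdash \Id(A,a,b):U_i}{id} \qquad
\irule{\Gamma \vdash A:U_i \quad \Gamma \vdash a:A}
      {\Gamma \vdash \refl(A,a):\Id(A,a,a)}{refl}\\[1.5ex]
\irule{\begin{array}{c}
       \Gamma \vdash A:U_i \quad \Gamma \vdash a:A \quad \Gamma \vdash b:A \quad
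       \Gamma,x:A,y:\Id(A,a,x) \vdash C:U_j\\
       \Gamma \vdash d:(a/x,\refl(A,a)/y)C \quad \Gamma \vdash e:\Id(A,a,b)
       \end{array}}
      {\Gamma \vdash J(A,a,b,xy.C,d,e):(b/x,e/y)C}{J}\\[1.5ex]
\irule{(\Gamma \vdash a_k:B_k[\vec a])_{k \leq m}}
      {\Gamma \vdash R[\vec a]:U_i}{record} \qquad
\irule{\Gamma \vdash t:R[\vec a]}
      {\Gamma \vdash \pi^R_k(t):A_k[\vec a;\vec\pi(t)]}{proj}\\[1.5ex]
\irule{(\Gamma \vdash a_k:B_k[\vec a])_{k \leq m} \quad
       (\Gamma \vdash u_k:A_k[\vec a;\vec u])_{k \leq n}}
      {\Gamma \vdash \mk_R[\vec a;\vec u]:R[\vec a]}{mk}
\end{gather*}
\caption{The system ${\cal C}$. In (record), $i$ is the level of $R$.
\label{rules}}
\end{figure}

\begin{definition}[The type system ${\cal C}$]
Over a given signature, the system ${\cal C}$ has the rules of Figure
\ref{rules}.
\end{definition}

The rules (var), (conv) and (abs) have fewer premises than usual. Restoring the
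missing ones gives a subsystem, to which Theorem \ref{main} also applies. Note
that the subject of a premise is always a subterm of the subject of the
conclusion, and that the free variables of a well-typed term are declared.

\begin{definition}[Coherent context, valid signature]
A context $\Gamma$ is \emph{coherent} if, for each $x:A$ in $\Gamma$, the
judgement $\Gamma \vdash A:U_j$ is derivable for some $j$.

The empty signature is \emph{valid}. The extension of a valid signature $\Sigma$
with $R[\Delta]:U_i := \Xi$ is valid if the following judgements are derivable
over $\Sigma$:
\begin{itemize}
\item for each $k$, $y_1:B_1, \ldots, y_{k-1}:B_{k-1} \vdash B_k:U_j$, for some
  $j$,
\item for each $k$, $\Delta \cup \Xi \vdash A_k:U_j$, for some $j \leq i$.
\end{itemize}
\end{definition}

\begin{example}
The fields $\El:(\El~u) \ra U_0$ and $u:(\El~u)$ form a valid record of level
$1$. The terms $\lambda y:N~N$ and $0$ build an element of it.

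With the parameters $A:U_0$ and $B:A \ra U_0$, the field
$$p:(n:N) \ra \rec(x.U_0,A,xy.(B~(p~0)),n)$$
forms a valid record of level $0$, because the type of $(p~0)$ reduces to $A$.
With the same parameters, the fields $x_1:A$ and $x_2:(B~x_1)$ give the usual
dependent pairs.
\end{example}

From now on, we fix a valid signature.

\begin{lemma}[Thinning and substitution]\label{subst}
Assume $\Gamma \vdash t:T$. If $\Gamma \subseteq \Gamma'$, then
$\Gamma' \vdash t:T$. If $\theta$ is a substitution such that
$\Gamma' \vdash \theta x:\theta A$ for each $x:A$ in $\Gamma$, then
$\Gamma' \vdash \theta t:\theta T$.
\end{lemma}

\begin{proof}
Each statement is proved by induction on the derivation, choosing fresh bound
variables. The second uses the first under binders.
\end{proof}

\begin{lemma}[Subject reduction]
If $\Gamma \vdash t:T$ and $t \lra t'$, then $\Gamma \vdash t':T$.
\end{lemma}

\begin{proof}
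By induction on the derivation. By Lemma \ref{subst}, the types of a context can
be replaced with convertible ones. This and (conv) handle the reductions in a
proper subterm. For a reduction at the root, the constructor in the redex is
typed with its own rule, followed by conversions. We conclude with the
injectivity of type formers and Lemma \ref{subst}. For a projection, we also use
$A_k[\vec a;\vec u] \equiv A_k[\vec a;\vec\pi(\mk_R[\vec a;\vec u])]$.
\end{proof}

\section{Interpreting Types}

The constructions of this section concern arbitrary terms and do not use the
typing rules. A \emph{type} is here any term, taken modulo $\equiv$. A
\emph{statement} $t:T$ is a pair formed with a term and a type.

\subsection{Candidates and Structures}

Let $\SN$ be the set of strongly normalizing terms. Eliminations are defined by
$$E = [\,] \mid E~u \mid \rec(x.C,z,xy.s,E) \mid J(A,a,b,xy.C,d,E) \mid
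\pi^R_k(E)$$
A term is \emph{neutral} if it has the form $E[x]$ and is in $\SN$. As it can
only reduce inside the terms of $E$, a term $E[x]$ is neutral as soon as these
terms are in $\SN$. We write $E[r] \succ E[r']$ when $r$ is a redex whose proper
subterms are in $\SN$ and $r'$ is its contractum. So $t \succ t'$ implies
$E[t] \succ E[t']$.

\begin{lemma}\label{expansion}
If $t \succ t'$ and $t' \in \SN$, then $t \in \SN$.
\end{lemma}

\begin{proof}
Let $t = E[r]$. The terms of $E$ and the proper subterms of $r$ are in $\SN$.
Hence an infinite reduction from $t$ eventually contracts the residual of $r$.
This yields a reduct of $t'$, a contradiction.
\end{proof}

A \emph{candidate} is a subset of $\SN$ that contains the neutral terms, and
that contains $t$ whenever it contains $t'$ and $t \succ t'$. By Lemma
\ref{expansion}, each $Y \subseteq \SN$ is contained in a least candidate $Y^*$.
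It consists of the terms that lead, by $\succ$ steps, to a neutral term or to an
element of $Y$. Let ${\bf N}$ be the least candidate that contains $0$ and is
closed under $S$, and let
$${\bf I}(A,a,b) =
\{\refl(A',c) \in \SN \mid A' \equiv A,~c \equiv a \equiv b\}^*$$

An \emph{interpretation} is a partial function $\sigma$ from types to
candidates. A statement $t:T$ is \emph{true in $\sigma$} if $T \in \dom(\sigma)$
and $t \in \sigma(T)$. The \emph{claims} of a sequence $\vec u$ for the type
$R[\vec a]$ are the statements $u_k:A_k[\vec a;\vec u]$. We say that $\vec u$
\emph{solves} $R[\vec a]$ in $\sigma$ if its claims are true in $\sigma$.

We shall build interpretations $\tau_0 \subseteq \tau_1 \subseteq \cdots$ in
this order, and let ${\bf U}_j$ be the set of terms of $\SN$ that are in
$\dom(\tau_j)$. At level $i$, we only use the sets ${\bf U}_j$ for $j < i$.

\begin{definition}[Structure]\label{structure}
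Let $i \leq \omega$. An interpretation $\sigma$ is an \emph{$i$-structure} if
each $T \in \dom(\sigma)$ is in one of the following cases.
\begin{enumerate}
\item $T$ is convertible to a neutral term, and $\sigma(T) = \emptyset^*$.
\item $T \equiv N$, and $\sigma(T) = {\bf N}$.
\item $T \equiv \Id(A,a,b)$, and $\sigma(T) = {\bf I}(A,a,b)$.
\item $T \equiv U_j$ with $j < i$, and $\sigma(T) = {\bf U}_j$.
\item $T \equiv (x:A) \ra B$ with $A \in \dom(\sigma)$ and
  $(u/x)B \in \dom(\sigma)$ for all $u \in \sigma(A)$, and
  $$\sigma(T) = \{t \mid t~u \in \sigma((u/x)B)
  \mbox{ for all } u \in \sigma(A)\}$$
\item $T \equiv R[\vec a]$ with $R$ of level at most $i$, and $\vec\pi(t)$
  solves $T$ in $\sigma$ for all $t \in \sigma(T)$.
\end{enumerate}
\end{definition}

By confluence, these cases exclude each other and do not depend on the
representative of $T$. The set displayed in case 5 is always a candidate; to see
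that it is included in $\SN$, take a variable for $u$. Case 6 does not say that
$\sigma(T)$ contains all the solutions. This will be proved in Lemma
\ref{closure}.

\subsection{Assumptions}

We now reason under a set $P$ of statements, which are assumed although their
types may have no interpretation.

\begin{definition}[Realizability]
The relation $t \Vdash_{\sigma,P} T$ is the least one that holds when
\begin{enumerate}
\item[(r1)] $t:T$ is true in $\sigma$,
\item[(r2)] $t$ is neutral,
\item[(r3)] $t:T$ is in $P$,
\item[(r4)] $t \succ t'$ and $t' \Vdash_{\sigma,P} T$, or
\item[(r5)] $T \equiv (x:A) \ra B$, $A \in \dom(\sigma)$, and
  $t~u \Vdash_{\sigma,P} (u/x)B$ for all $u \in \sigma(A)$.
\end{enumerate}
\end{definition}

\begin{definition}[Tenable]
The set $P$ is \emph{tenable over $\sigma$} if, for each $t:T$ in $P$,
\begin{enumerate}
\item[(t1)] $t \in \SN$, and $t \in \sigma(T)$ if $T \in \dom(\sigma)$,
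\item[(t2)] if $T \equiv (x:A) \ra B$ and $u \Vdash_{\sigma,P} A$, then
  $t~u:(u/x)B$ is in $P$,
\item[(t3)] if $T \equiv R[\vec a]$, then the claims of $\vec\pi(t)$ for $T$
  are in $P$.
\end{enumerate}
\end{definition}

The empty set is always tenable.

\begin{lemma}[Using assumptions]\label{use}
Let $\sigma$ be an $i$-structure, with $i \leq \omega$, and let $P$ be tenable
over $\sigma$. Write $\Vdash$ for $\Vdash_{\sigma,P}$.
\begin{enumerate}
\item[(a)] If $t \Vdash T$, then $t \in \SN$.
\item[(b)] If $t \Vdash T$ and $T \in \dom(\sigma)$, then $t \in \sigma(T)$.
\item[(c)] If $t \Vdash (x:A) \ra B$ and $u \Vdash A$, then
  $t~u \Vdash (u/x)B$.
\item[(d)] If $t \Vdash R[\vec a]$, then
  $\pi^R_k(t) \Vdash A_k[\vec a;\vec\pi(t)]$ for each $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each item is proved by induction on the derivation of the hypothesis on $t$.
\begin{itemize}
\item[(a)] We use (t1) for (r3) and Lemma \ref{expansion} for (r4). For (r5),
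  we take a variable for $u$. The other cases are immediate.
\item[(b)] For (r2) and (r4), $\sigma(T)$ is a candidate. For (r3), we use
  (t1). For (r5), $T$ is in case 5 of Definition \ref{structure}. So each
  $(u/x)B$ is in $\dom(\sigma)$ and the induction hypothesis gives
  $t~u \in \sigma((u/x)B)$.
\item[(c)] For (r1) and (r5), $A$ is in $\dom(\sigma)$, so $u \in \sigma(A)$ by
  (b), and the result follows. For (r2), $t~u$ is neutral by (a). For (r3), we
  use (t2). For (r4), $t~u \succ t'~u$.
\item[(d)] For (r1), we use case 6 of Definition \ref{structure}. For (r2),
  $\pi^R_k(t)$ is neutral. For (r3), we use (t3). For (r4),
  $\pi^R_k(t) \succ \pi^R_k(t')$ and
  $A_k[\vec a;\vec\pi(t)] \equiv A_k[\vec a;\vec\pi(t')]$. The case (r5) is
  impossible. \qedhere
\end{itemize}
\end{proof}

While we build $\tau_i$, we cannot test an assumption against the types of
higher levels. But we can recognize these types, and reject the assumptions that
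reach them.

\begin{definition}[Large type]
Let $i < \omega$. The types that are \emph{$i$-large over $\sigma$} are
inductively defined as
\begin{itemize}
\item the sorts $U_j$ with $j \geq i$, and the types $R[\vec a]$ with $R$ of
  level greater than $i$,
\item the types $(x:A) \ra B$ such that $A$ is $i$-large,
\item the types $(x:A) \ra B$ such that $(u/x)B$ is $i$-large, for some $u$
  with $u:A$ true in $\sigma$.
\end{itemize}
A set $P$ is \emph{$i$-tenable over $\sigma$} if it is tenable over $\sigma$ and
none of its types is $i$-large over $\sigma$.
\end{definition}

\begin{lemma}[What will be true is tenable]\label{future}
Let $\sigma \subseteq \sigma'$ be $i$-structures, with $i < \omega$. The set $P$
of the statements true in $\sigma'$ is $i$-tenable over $\sigma$.
\end{lemma}

\begin{proof}
Condition (t1) holds because $\sigma \subseteq \sigma'$, and (t3) by case 6 of
Definition \ref{structure}. For (t2), let $t:(x:A) \ra B$ be true in $\sigma'$
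and $u \Vdash_{\sigma,P} A$. Replacing (r3) with (r1) in this derivation gives
$u \Vdash_{\sigma',\emptyset} A$. By Lemma \ref{use}(b), $u \in \sigma'(A)$, so
$t~u:(u/x)B$ is true in $\sigma'$. Finally, by induction on the definition of
large types and by cases 4, 5 and 6 of Definition \ref{structure}, no type that
is $i$-large over $\sigma$ is in $\dom(\sigma')$.
\end{proof}

\subsection{The Construction}

\begin{definition}[Ready]
Let $\sigma$ be an $i$-structure, with $i < \omega$. A type $T$ is
\emph{$i$-ready over $\sigma$} if it has a normal form and one of the following
holds.
\begin{itemize}
\item It meets the conditions on $T$ in one of the cases 1 to 5 of Definition
  \ref{structure}. Its \emph{value} is then the candidate given there.
\item It is $R[\vec a]$, with $R$ of level exactly $i$, and it is solved in
  $\sigma$ by
  \begin{enumerate}
  \item[(i)] every sequence of $n$ neutral terms, and
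  \item[(ii)] every sequence whose claims belong to some set that is
    $i$-tenable over $\sigma$.
  \end{enumerate}
  Its \emph{value} is then $\{t \mid \vec\pi(t)$ solves $T$ in $\sigma\}$.
\end{itemize}
\end{definition}

This last set is a candidate. It is included in $\SN$ because $n \geq 1$, and it
contains the neutral terms by (i). If $t \succ t'$, then
$\pi^R_k(t) \succ \pi^R_k(t')$ and the claims of $\vec\pi(t)$ and $\vec\pi(t')$
have the same types.

\begin{definition}[The interpretation $\tau$]
\emph{Round $i$} starts from $\tau_{i-1}$, or from the empty interpretation if
$i = 0$. At a successor stage, we add every $i$-ready type that is not yet
interpreted, with its value. At a limit stage, we take the union. This
increasing sequence is eventually constant, and $\tau_i$ is its final value. We
let $\tau = \bigcup_i \tau_i$.
\end{definition}

The conditions of Definition \ref{structure} on an interpreted type persist when
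the interpretation is extended. So every stage of round $i$ is an $i$-structure,
and $\tau$ is an $\omega$-structure. Every type of $\dom(\tau)$ has a normal
form, and every type that is $i$-ready over $\tau_i$ is in $\dom(\tau_i)$. In
particular, the neutral terms are in $\dom(\tau_i)$, so ${\bf U}_i$ is a
candidate.

\begin{lemma}[Closure]\label{closure}
\leavevmode
\begin{enumerate}
\item[(a)] Let $R$ have level $i$ and $R[\vec a] \in \dom(\tau)$. Then
  $t \in \tau(R[\vec a])$ if and only if $\vec\pi(t)$ solves $R[\vec a]$ in
  $\tau_i$.
\item[(b)] If $T \in \dom(\tau)$ is not $i$-large over $\tau_i$, then
  $T \in \dom(\tau_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The type $R[\vec a]$ was added because it was ready over some stage $\sigma$
of round $i$. A solution in $\sigma$ is a solution in $\tau_i$. Conversely, by
Lemma \ref{future}, the claims of a solution in $\tau_i$ belong to a set that is
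$i$-tenable over $\sigma$. By (ii), it is a solution in $\sigma$.

(b) By induction on the round and the stage at which $T$ was added. If $T$ is a
record type, its level is at most $i$, so it was added in a round $j \leq i$. If
$T \equiv (x:A) \ra B$, then $A$ was added earlier and is not large, so
$A \in \dom(\tau_i)$. Then, for each $u \in \tau_i(A)$, the type $(u/x)B$ was
added earlier and is not large, so it is in $\dom(\tau_i)$. Hence $T$ is
$i$-ready over $\tau_i$. In the remaining cases, $T$ is $i$-ready by definition.
\end{proof}

\begin{lemma}[Higher levels refute nothing]\label{lift}
If $P$ is $i$-tenable over $\tau_i$, then it is tenable over $\tau$.
\end{lemma}

\begin{proof}
In this proof, ``large'' means $i$-large over $\tau_i$. We first show that, if
$T$ is not large and $t \Vdash_{\tau,P} T$, then $t \Vdash_{\tau_i,P} T$, by
induction on the derivation. For (r1), we use Lemma \ref{closure}(b). For (r5),
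$A$ is not large, so it is in $\dom(\tau_i)$ by the same lemma. Hence no
$(u/x)B$ with $u \in \tau(A)$ is large, and the induction hypothesis applies.
The other cases are immediate.

Now let $t:T$ be in $P$, so that $T$ is not large. Condition (t1) follows from
Lemma \ref{closure}(b). If $T \equiv (x:A) \ra B$, then $A$ is not large, so
(t2) follows from the previous paragraph. Condition (t3) does not depend on the
interpretation.
\end{proof}

\section{Normalization and Consistency}

We write $\Vdash_P$ for $\Vdash_{\tau,P}$. A substitution $\rho$ \emph{satisfies
$\Gamma$ under $P$} if $\rho x \Vdash_P \rho A$ for each $x:A$ in $\Gamma$. The
types $\rho A$ are not required to have an interpretation.

\begin{lemma}[Adequacy]\label{adequacy}
If $\Gamma \vdash t:T$, the set $P$ is tenable over $\tau$, and $\rho$ satisfies
$\Gamma$ under $P$, then $\rho t \Vdash_P \rho T$.
\end{lemma}

\begin{proof}
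The main induction is on the position in the signature of the last record that
has a symbol in $t$, taken to be $0$ if there is none. The secondary induction
is on the derivation. Both $P$ and $\rho$ are quantified in the induction
hypotheses.

Bound variables are chosen fresh. So, if $u \Vdash_P \rho A$, then
$(\rho,u/x)$ satisfies $\Gamma,x:A$. By (r2), we may always take $u = x$. Thus,
by the induction hypothesis and Lemma \ref{use}(a), $\rho t' \in \SN$ for the
subject $t'$ of each premise, even under a binder. Also, by Lemma \ref{use}(b),
$A \Vdash_P U_i$ is equivalent to $A \in {\bf U}_i$, and $v \Vdash_P N$ to
$v \in {\bf N}$. We consider the last rule.

\begin{itemize}
\item The cases (var), (conv), (zero) and (succ) are immediate. For (sort),
  $U_i$ is $(i+1)$-ready. For (nat) and (id), $\rho t$ is in $\SN$ and is
  $0$-ready. For (refl), $\rho T$ is $0$-ready and
  $\rho t \in {\bf I}(\rho A,\rho a,\rho a)$.

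\item For (app) and (proj), we use Lemma \ref{use}(c) and (d).

\item For (prod), we have $\rho A \in \dom(\tau_i)$, and
  $(\rho,u/x)B \in \dom(\tau_j)$ for all $u \in \tau(\rho A)$. So $\rho t$,
  which is in $\SN$, is $l$-ready over $\tau_l$, where $l = \max(i,j)$. Hence it
  is in ${\bf U}_l$.

\item For (abs), the first premise gives $\rho A \in \dom(\tau)$. Let $t'$ be
  the body of $t$. For each $u \in \tau(\rho A)$, we have
  $(\rho t)~u \succ (\rho,u/x)t'$ and, by the second premise,
  $(\rho,u/x)t' \Vdash_P (\rho,u/x)B$. We conclude with (r4) and (r5).

\item For (rec), let $r(v) = \rec(x.\rho C,\rho z,xy.\rho s,v)$. We prove
  $r(v) \Vdash_P (\rho,v/x)C$ by induction on the generation of
  $v \in {\bf N}$. If $v$ is neutral, so is $r(v)$. If $v \succ v'$, then
  $r(v) \succ r(v')$ and the two types are convertible. If $v = 0$, then
  $r(v) \succ \rho z$. If $v = S(v')$, then the substitution
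  $\rho' = (\rho,v'/x,r(v')/y)$ satisfies $\Gamma,x:N,y:C$. So
  $\rho' s \Vdash_P (\rho,v/x)C$, and $r(v) \succ \rho' s$.

\item For (J), the type $\rho\,\Id(A,a,b)$ is in $\SN$, hence in $\dom(\tau)$.
  So $\rho e$ leads by $\succ$ steps either to a neutral term or to some
  $\refl(A',c) \in \SN$, with $A' \equiv \rho A$ and
  $c \equiv \rho a \equiv \rho b$. In the first case, $\rho t$ leads to a
  neutral term. In the second, it leads to $\rho d$, and $\rho T$ is convertible
  to the type that $\rho d$ realizes. We conclude with (r4).

\item For (record), let $i$ be the level of $R$ and $\vec c = \rho \vec a$. The
  premises give $c_k \Vdash_P B_k[\vec c\,]$. The judgements that make the
  declaration of $R$ valid only involve earlier records, so the main induction
  hypothesis applies to them. For those on the parameters, it gives
  $B_k[\vec c\,] \in \dom(\tau)$. By Lemma \ref{use}(b), the statements
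  $c_k:B_k[\vec c\,]$ are then true in $\tau$, and so no longer depend on $P$.
  We now prove the following.
  \begin{quote}
  $(*)$ If $Q$ is tenable over $\tau$ and $v_k \Vdash_Q A_k[\vec c;\vec v]$ for
  all $k$, then $\vec v$ solves $R[\vec c\,]$ in $\tau_i$.
  \end{quote}
  Indeed, $(\vec c/\vec y,\vec v/\vec x)$ satisfies $\Delta \cup \Xi$ under $Q$.
  The main induction hypothesis, applied with $Q$ to
  $\Delta \cup \Xi \vdash A_k:U_j$, gives $A_k[\vec c;\vec v] \in {\bf U}_j$,
  where $j \leq i$. So this type is in $\dom(\tau_i)$ and, by Lemma
  \ref{use}(b), $v_k$ belongs to its interpretation.

  By (r2), $(*)$ applies to a sequence of neutral terms, with $Q = \emptyset$.
  By (r3) and Lemma \ref{lift}, it applies to a sequence whose claims belong to
  a set $Q$ that is $i$-tenable over $\tau_i$. Thus $R[\vec c\,]$, which is in
  $\SN$, is $i$-ready over $\tau_i$. Hence it is in ${\bf U}_i$.

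\item For (mk), let $\vec c = \rho \vec a$ and $\vec v = \rho \vec u$. As in the
  previous case, $R[\vec c\,] \in \dom(\tau)$ and $(*)$ holds. Taking $Q = P$,
  we get that $\vec v$ solves $R[\vec c\,]$ in $\tau_i$. As
  $\pi^R_k(\rho t) \succ v_k$ for each $k$, so does $\vec\pi(\rho t)$. We
  conclude with Lemma \ref{closure}(a). \qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{main}
Over a valid signature, the system ${\cal C}$ has the following properties.
\begin{enumerate}
\item If $\Gamma \vdash t:T$, for an arbitrary context $\Gamma$, then $t$
  strongly normalizes.
\item If $\vdash t:N$, then $t$ reduces to a numeral $S(\cdots S(0)\cdots)$.
\item In the empty context, no term has the type $\Id(N,0,S(0))$ or the type
  $(Z:U_0) \ra Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (r2), the identity substitution satisfies every context under $\emptyset$.
So, by Lemma \ref{adequacy}, $\Gamma \vdash t:T$ implies $t \Vdash_\emptyset T$,
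and the first item follows from Lemma \ref{use}(a).

A term typed in the empty context is closed, and so are its reducts, while a
neutral term is not. If $\vdash t:N$, then $t \in {\bf N}$, and the second item
follows by induction on the generation of ${\bf N}$. If
$\vdash t:\Id(N,0,S(0))$, then $t$ is in ${\bf I}(N,0,S(0)) = \emptyset^*$,
which contains no closed term. A term of type $(Z:U_0) \ra Z$ could be applied
to $\Id(N,0,S(0))$.
\end{proof}

\begin{example}
Let $T$ be an ill-typed term such that $T \equiv T \ra N$, built with a fixed
point combinator. In the context $x:T$, the term $(x~x)$ is well-typed, and it
is normal. The term $\lambda y:T~(y~y)$ is rejected by the first premise of
(abs).
\end{example}

\section{Decidability}

The obvious way to check a circular context is to infer a sort for each of its
types. This normalizes types of the context before they have been checked, and
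so may diverge. We therefore begin with a pass that ignores the types of the
variables. A similar problem arises in (mk), where $A_k[\vec a;\vec u]$ may
diverge if $\vec u$ is not an instance.

Let $\unk$ be a reserved variable. It is never declared, bound or substituted,
and it does not occur in the input. Let $\preceq$ be the least relation on terms
modulo $\equiv$ such that
$$A \preceq A \qquad \unk \preceq A \qquad
U_i \preceq U_j \mbox{ if } i \leq j \qquad
(x:A) \ra B \preceq (x:A) \ra B' \mbox{ if } B \preceq B'$$
It is stable under substitution and decidable on normal forms. The judgement
$\vdash^{?}$ is defined by adding two rules to ${\cal C}$:
$$\frac{\Gamma \vdash^{?} t:A \quad A \preceq B}{\Gamma \vdash^{?} t:B}
\qquad\qquad
\frac{\Gamma \vdash^{?} t:\unk}{\Gamma \vdash^{?} \pi^R_k(t):\unk}$$
Lemma \ref{subst} holds for $\vdash^{?}$, with the same proof.

\begin{lemma}\label{laxadequacy}
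If $\Gamma \vdash^{?} t:T$ and $\rho$ satisfies $\Gamma$ under $\emptyset$, then
$\rho t \Vdash_\emptyset \rho T$.
\end{lemma}

\begin{proof}
By induction on the derivation. The rules of ${\cal C}$ are treated as in Lemma
\ref{adequacy}, using that lemma for the declarations of the signature.

If $t \Vdash_\emptyset \unk$, then $t \in \tau(\unk) = \emptyset^*$. So $t$ and
its projections realize every type. It remains to show that
$t \Vdash_\emptyset A$ and $A \preceq A'$ imply $t \Vdash_\emptyset A'$. We use
induction on the length of the derivation of $A \preceq A'$, which substitution
preserves. We have just treated $\unk$, and ${\bf U}_i \subseteq {\bf U}_j$ when
$i \leq j$. For $A \equiv (x:D) \ra B$ and $A' \equiv (x:D) \ra B'$, we use a
second induction on $t \Vdash_\emptyset A$. The cases (r2) and (r4) are
immediate and (r3) does not occur. For (r1) and (r5), $D \in \dom(\tau)$ and
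$t~u \Vdash_\emptyset (u/x)B$ for all $u \in \tau(D)$. Then
$t~u \Vdash_\emptyset (u/x)B'$, and (r5) applies.
\end{proof}

\begin{definition}[Type inference]
Fix a context $\Gamma$. The procedure has two modes. In the \emph{strict} mode,
the \emph{ambient context} is $\Gamma$, and $T$ \emph{fits} $T'$ if
$T \equiv T'$. In the \emph{lax} mode, the ambient context gives the type $\unk$
to every variable declared in $\Gamma$, and $T$ fits $T'$ if $T \preceq T'$.

The procedure takes a term $t$ and the sequence $\Theta$ of the declarations of
the binders crossed so far. At most one rule of Figure \ref{rules}, other than
(conv), applies to $t$. Its premises are treated in the order in which they are
written. For each of them, the procedure calls itself on the subject and
normalizes the result $T$.
\begin{itemize}
\item If the type in the premise is determined by $t$ and the previous premises,
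  it normalizes this type and checks that $T$ fits it.
\item Otherwise, this type is a pattern $U_i$, $(x:A) \ra B$, $R[\vec a]$ or, in
  (abs), $B$. It matches $T$ against this pattern.
\end{itemize}
It returns the type in the conclusion, and it fails if there is no rule or if a
step fails. We make two amendments.
\begin{itemize}
\item In (mk), after the premises on $\vec a$ and before those on $\vec u$, it
  treats additional premises $A_k[\vec a;\vec u]:U_{j_k}$, where the $U_{j_k}$
  are patterns.
\item In the lax mode, $\unk$ is accepted for all the patterns. For a sort, it
  is read as $U_0$. In (proj), the result is $\unk$. In (app), the result is
  $\unk$, provided that the call on the argument succeeds.
\end{itemize}
\end{definition}

The recursion is well-founded. To see this, view terms as trees, with a single
symbol for all the variables. Put each $\mk_R$ above the $\mk_{R'}$ of the
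earlier records and above all the other symbols. The recursive path ordering of
this precedence is well-founded \cite{Dershowitz}. In it, a term $f(\vec s\,)$
is greater than its proper subterms, and than every term built from the $\vec s$
with symbols below $f$. This covers all the recursive calls. The next two proofs
are by induction on this ordering.

\begin{lemma}[Completeness]\label{complete}
If $\Gamma \cup \Theta \vdash t:T$, then in both modes the procedure does not
fail on $t$, and its result, if any, fits $T$.
\end{lemma}

\begin{proof}
The derivation ends with the rule selected by the procedure, followed by
conversions. The additional premises of (mk) are derivable, by the validity of
the signature and Lemma \ref{subst}. So the induction hypothesis applies to each
call. In the strict mode, each result is convertible to the type in the premise,
and the claim follows.

In the lax mode, a result that fits $U_i$ is read as some $U_{i'}$ with
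$i' \leq i$, and the conclusions of (prod) and (id) are monotone in the levels.
A result that fits $R[\vec a]$ is $\unk$ or is convertible to $R[\vec a]$. A
result that fits $(x:A) \ra B$ is $\unk$ or is convertible to $(x:A) \ra B'$
with $B' \preceq B$, and then $(u/x)B' \preceq (u/x)B$. The case (abs) follows
from the last clause defining $\preceq$. In the other rules, except (var), the
conclusion is determined by $t$. Finally, $\unk$ fits every type.
\end{proof}

Say that a term $T$ is \emph{total} in $\Theta$ if there is an $i$ such that
$\rho T \in \dom(\tau_i)$, for every $\rho$ that moves only the variables of
$\Theta$ and satisfies $\Theta$ under $\emptyset$. Taking the identity for
$\rho$, we see that a total term has a normal form. It remains total when
$\Theta$ is extended with a fresh variable. By (r2), every such $\rho$ also
satisfies the ambient context. So, by Lemma \ref{laxadequacy}, a term that has a
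sort for $\vdash^{?}$, in the ambient context extended with $\Theta$, is total.

\begin{lemma}[Termination and soundness]\label{terminate}
Assume that the types of the ambient context $\Gamma_0$ and of $\Theta$ are
total in $\Theta$. Then the procedure terminates on every term $t$. If it
returns $T$, then $T$ is total and $\Gamma_0 \cup \Theta \vdash^{?} t:T$. In the
strict mode, this judgement is derivable in ${\cal C}$.
\end{lemma}

\begin{proof}
Each successful step is an instance of the typing rules. In particular, a term
of type $\unk$ also has the types $U_0$ and $A \ra \unk$. So it suffices to show
that every type that is normalized, added to $\Theta$ or returned is total. The
results of the recursive calls are total by induction hypothesis, and $\unk$ is
total because it is neutral.
\begin{itemize}
\item In (var), the result is total by assumption.
\item In (abs), $A$ has a sort, so it is total, and $B$ is total in
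  $\Theta,x:A$. Let $l$ be the greater of the two levels. Each
  $\rho((x:A) \ra B)$ has a normal form and is $l$-ready over $\tau_l$.
\item In (app), the type $(x:A) \ra B$ is total, with some level $i$. Hence so
  is $A$. Once $u$ has been checked, Lemmas \ref{laxadequacy} and \ref{use}(b)
  give $\rho u \in \tau(\rho A)$. So $\rho((u/x)B) \in \dom(\tau_i)$.
\item In (proj), let $t = \pi^R_k(t')$. The type $R[\vec a]$ is total, so the
  same lemmas give $\rho t' \in \tau(R[\rho\vec a])$. By Lemma
  \ref{closure}(a), the result is total, with the level of $R$.
\item In all the other rules, each type in question has a sort by the time it is
  used. Indeed, it is a sort, or $N$, or a term already found to have a sort, or
  an identity or record type whose arguments have been checked, or an instance
  of $C$ or $B_k$ by terms of the required types. In this last case, we use
  Lemma \ref{subst}. The types $A_k[\vec a;\vec u]$ of (mk) have a sort by the
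  additional premises. \qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{decidable}
The validity of a signature is decidable. Over a valid signature, the coherence
of a context is decidable. In a coherent context, it is decidable whether a term
has a type; this type is unique up to $\equiv$ and has a computable normal form.
Hence $\Gamma \vdash t:A$ is decidable when $\Gamma$ is coherent and $A$ has a
sort in $\Gamma$.
\end{theorem}

\begin{proof}
Let the signature be valid and $\Gamma$ be a context. We first run the lax mode
on each type of $\Gamma$. As $\unk$ is total, these runs terminate by Lemma
\ref{terminate}. If one of them yields neither a sort nor $\unk$, then $\Gamma$
is not coherent, by Lemma \ref{complete}.

Otherwise, each type of $\Gamma$ has a sort for $\vdash^{?}$, so it is total. By
Lemmas \ref{terminate} and \ref{complete}, the strict mode then terminates on
every term. It succeeds exactly on the terms that are typable in $\Gamma$, and
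it returns their unique type, which is total. Running it on the types of
$\Gamma$ decides coherence. A term $A$ that has a sort normalizes, so it can be
compared with the type of $t$.

Finally, a signature is checked one declaration at a time, over the valid
signature that precedes it. We infer the sort of each $B_k$ in the coherent
context of the previous parameters, test the coherence of $\Delta \cup \Xi$, and
compare the sorts of the $A_k$ with the level of the record.
\end{proof}

\begin{example}
In the context $\El:(\El~u) \ra U_0,~u:(\El~u)$, the lax mode gives the type
$\unk$ to $(\El~u)$ and the type $U_1$ to $(\El~u) \ra U_0$. It is now safe to
compute with both declarations, and the strict mode finds the sorts $U_0$ and
$U_1$.
\end{example}

\section{Computation Rules}

We finally consider symbols that are all declared first, and whose computation
rules are then all available when each of them is checked.

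\begin{definition}[System of definitions]
A \emph{system of definitions} consists of symbols $f_1, \ldots, f_q$. Each
$f_k$ has a context of parameters $\Delta_k = \vec x:\vec D$, a type $C_k$ and a
body $d_k$, and the free variables of $\vec D$, $C_k$ and $d_k$ are among the
$\vec x$. We extend ${\cal C}$ with the terms $f_k[\vec u]$ and the rules
$$f_k[\vec u] \lra (\vec u/\vec x)d_k \qquad\qquad
\frac{(\Gamma \vdash u_l:(\vec u/\vec x)D_l)_l}
     {\Gamma \vdash f_k[\vec u]:(\vec u/\vec x)C_k}$$
The system is \emph{correct} if, for each $k$, the body $d_k$ contains no $f_l$
with $l \geq k$, and $\Delta_k \vdash d_k:C_k$ is derivable in the whole
extension.
\end{definition}

The context $\Delta_k$ may be circular. Both $\Delta_k$ and $C_k$ may mention
all the symbols, including $f_k$.

\begin{theorem}\label{definitions}
In the extension of ${\cal C}$, over a valid signature, with a correct system of
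definitions, every well-typed term has a normal form, and items 2 and 3 of
Theorem \ref{main} hold.
\end{theorem}

\begin{proof}
Define the unfolding $|t|$ by $|f_k[\vec u]| = (|\vec u|/\vec x)|d_k|$, and
homomorphically on the other terms. It is well defined, as $d_k$ only contains
earlier symbols. It commutes with substitution and preserves $\equiv$, and $t$
reduces to $|t|$.

We show that $\Gamma \vdash t:T$ implies $|\Gamma| \vdash |t|:|T|$ in
${\cal C}$, by induction on the largest $k$ such that $f_k$ occurs in $t$, and
then on the derivation. The only new case is $t = f_k[\vec u]$. The first
induction hypothesis gives $|\Delta_k| \vdash |d_k|:|C_k|$. The second gives
$|\Gamma| \vdash |u_l|:(|\vec u|/\vec x)|D_l|$ for each $l$, and Lemma
\ref{subst} applies. We conclude with Theorem \ref{main}.
\end{proof}

In ${\cal C}$ and in this extension, a function that is passed as an argument
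and has a body is an abstraction, whose domain has been checked. We now show
that this matters. Let $F(v) = \rec(x.U_0,N,xy.(y \ra N),v)$, so that
$F(S(v)) \lra F(v) \ra N$.

\begin{lemma}\label{infinite}
If, in an extension of ${\cal C}$, a closed term $w$ has the type $N$ in every
context and $w \equiv S(w)$, then a closed term has the type $(Z:U_0) \ra Z$.
\end{lemma}

\begin{proof}
In the context $Z:U_0$, the term $G = \rec(x.U_0,N,xy.(y \ra Z),w)$ has the type
$U_0$, and $G \equiv G \ra Z$. So $\delta = \lambda v:G~(v~v)$ has the types
$G \ra Z$ and $G$. We take $\lambda Z:U_0~(\delta~\delta)$.
\end{proof}

\begin{theorem}\label{paradox}
Each of the two following extensions of ${\cal C}$ has a closed term of type
$(Z:U_0) \ra Z$.
\begin{enumerate}
\item Add the constants $D:U_0$ and $a:D$, with the computation rules
  $$a~y \lra S(y~y) \qquad\qquad D \lra F(a~a)$$
  These rules are orthogonal and non-recursive, and each is well-typed modulo
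  both.
\item Add abstractions $\lambda y~t$ without a domain, with their
  $\beta$-reduction. Allow them as fields in (mk): a field $\lambda y~t$, whose
  expected type is convertible to $(y:A) \ra B$, is accepted if
  $\Gamma,y:A \vdash t:B$. Take the valid signature
  $$R[\,]:U_0 := \{g:F(g~h) \ra N,~h:F(g~h)\}$$
\end{enumerate}
\end{theorem}

\begin{proof}
1. We have $a~a \lra S(a~a)$, so
$$D \equiv F(a~a) \equiv F(S(a~a)) \equiv F(a~a) \ra N \equiv D \ra N$$
Thus both sides of the first rule have the type $N$ in the context $y:D$. The
term $(a~a)$ has the type $N$, so both sides of the second rule have the type
$U_0$. Lemma \ref{infinite} applies to $w = a~a$.

2. The signature is valid because $(g~h)$ has the type $N$ in the context of the
fields. Let $u_1 = \lambda y~(y~y)$, $u_2 = \lambda y~S(y~y)$ and
$D = F(u_1~u_2)$. Then $u_1~u_2 \lra u_2~u_2 \lra S(u_2~u_2)$, so
$D \equiv D \ra N$ as above. The expected types of both fields are therefore
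convertible to $D \ra N$, and both bodies have the type $N$ when $y:D$. So
$r = \mk_R[\,;u_1,u_2]$ has the type $R[\,]$. The term
$w = \pi^R_1(r)~\pi^R_2(r)$ has the type $N$ and is convertible to $u_2~u_2$,
hence to $S(w)$. Lemma \ref{infinite} applies.
\end{proof}

The second extension is the way bidirectional type checkers treat abstractions.
When the fields are ordered, the expected type of a field only mentions fields
that have been checked, so its domain need not be checked again. When they are
circular, this check cannot be omitted. In our proof, it supplies the condition
$A \in \dom(\sigma)$ of (r5).

\end{document}
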